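# Multi-context principal component analysis without context labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-context principal component analysis (MCPCA) finds factors shared across subsets of contexts, using samples labelled by context. We study what remains when the labels are discarded and each context is a centered Gaussian. If the factors are linearly independent, the distribution of one pooled sample determines the entire distribution of context covariance matrices. There may be infinitely many contexts, and the loadings may be arbitrarily dependent and have no moments. The factors are therefore identifiable exactly when no two loadings are proportional, the same condition as with labels. If the normalized loadings are separated and have bounded fourth moments, a spectral algorithm estimates the factors from polynomially many samples. We then allow more factors than variables. For generic parameters and large $p$, up to $p^{2-\varepsilon}$ factors in $p$ variables are determined by one pooled moment tensor of order $O(1/\varepsilon)$. For fixed $\varepsilon$, they can be computed from the exact tensor in polynomial time. None of these bounds depends on the number of contexts.

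## 1. Introduction

MCPCA, introduced by Wang, Bhate, Pereira, Kileel, Figlerowicz and Seigal [1], extends principal component analysis to data from several contexts, such as tumor types or literary periods. The contexts share a set of axes, and each context gives each axis a non-negative variance, called its loading. Linearly independent axes are identifiable from the covariance matrices when no two have proportional loadings [1, Proposition SI-2.3].

The method needs to know which samples belong together. Often the relevant context is unrecorded, like the state of a cell or the volatility of a market. It may also vary continuously, so that no two samples share it. PCA of the combined data does not in general find the axes [1]. This leaves open whether the combined data contain them at all.

Two classical approaches give partial answers. With finitely many contexts one can fit a Gaussian mixture [2], but the cost grows with the number of contexts, and general infinite mixtures are not identifiable. Independent component analysis (ICA) needs no labels [3], but it assumes independent latent variables. Factors that are active in the same contexts become dependent when the contexts are pooled. The same obstacle arises in econometrics, where shocks share volatility [4].

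We show that, for centered Gaussian contexts and linearly independent axes, discarding the labels loses no identifiability. The reason is convexity, which takes the place of independence. It also gives an efficient algorithm, and it shows that standard ICA objectives remain valid for these dependent sources.

We then treat the overcomplete setting, with more axes than variables, which [1] leaves aside. For generic parameters, pooled moments determine nearly quadratically many axes. Quadratic order is the limit even with labels. To our knowledge, this is the first efficient exact recovery result at this level of overcompleteness that assumes neither independence, nor sparsity, nor a bound on the number of mixture components.

## 2. Results

### 2.1. A model for data pooled across contexts

Let $A\in\mathbb R^{p\times r}$ have nonzero columns $a_1,\dots,a_r$, the *multi-context principal components* (MCPCs). We regard them as defined up to order and scale. A context is a vector of loadings $b\in[0,\infty)^r$, and its covariance matrix is $\Sigma=A\operatorname{Diag}(b)A^{\mathsf T}$.

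**Definition.** Let $\mu$ be a probability distribution on $[0,\infty)^r$ under which no coordinate is almost surely zero. The *pooled MCPCA model* $(A,\mu)$ is the distribution of
$$x=As,\qquad s_j=\sqrt{b_j}\,z_j,$$
where $b\sim\mu$ and $z\sim\mathcal N(0,I_r)$ are independent.

Each sample has its own unobserved $b$. When $\mu$ has $k$ atoms, this is the Gaussian model of [1] with its $k$ labels erased. Loadings $b_j$ and $b_l$ are *proportional* if $b_j=\lambda b_l$ almost surely for a constant $\lambda$.

### 2.2. Pooled data determine the MCPCs

**Theorem 1.** *Let $(A,\mu)$ and $(A',\mu')$ be pooled MCPCA models, each with linearly independent MCPCs. If they give the same distribution of $x$, then they give the same distribution of $\Sigma$. Within this class, the MCPCs of $(A,\mu)$ are identifiable if and only if no two of its loadings are proportional.*

A similar statement holds under Gaussian noise of unknown covariance.

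**Proposition 2.** *Let $x=As+g$, where $s$ is as above and $g$ is an independent centered Gaussian vector. Suppose the MCPCs are linearly independent, the loadings have finite nonzero variances, and no two loadings have correlation $\pm1$. Then every representation of the distribution of $x$ in this form, with linearly independent MCPCs and non-constant loadings, has the same MCPCs.*

Return to the noiseless model with linearly independent MCPCs. If the loadings have finite means, scale the columns of $A$ so that $\mathbb Eb_j=1$. Whitening then transforms $x$ to $y=Os$, where $O$ is orthogonal and its columns are the whitened MCPCs.

**Proposition 3.** *Suppose the loadings have finite means and no two are proportional. Let $G$ be a function such that $v\mapsto\mathbb E\,G(\sqrt v\,z_1)$ is strictly convex on $[0,\infty)$ and $\mathbb E|G(w^{\mathsf T}y)|<\infty$ for all $w$. Then every local maximizer of $\mathbb E\,G(w^{\mathsf T}y)$ on the unit sphere is a column of $O$, up to sign.*

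The convexity condition holds for the usual ICA contrasts $u^4$, $-\log\cosh u$ and $e^{-u^2/2}$. Projecting out one column leaves a model of the same kind, so repeated maximization finds all the MCPCs.

### 2.3. A spectral algorithm estimates the MCPCs

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $r\ge2$ and $\delta,\epsilon,\gamma\in(0,1)$. Suppose the MCPCs are linearly independent and, for all $j\ne l$,*
$$\mathbb Eb_j=1,\qquad \mathbb Eb_j^4\le M,\qquad \mathbb E(b_j-b_l)^2\ge\delta^2 .$$
*Given $n\ge(rM/\delta\epsilon\gamma)^C$ independent pooled samples, Algorithm 1 runs in time polynomial in $n$ and $p$. With probability at least $1-\gamma$, it returns $\hat A=A(\Pi+E)$, where $\Pi$ is a signed permutation matrix and $\|E\|\le\epsilon$.*

The bound does not involve the condition number of $A$. The algorithm is not given $r$, $\delta$ or $M$.

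### 2.4. More factors than variables

The next result does not need Gaussian contexts. Call $s$ *sign-symmetric* if changing the sign of any coordinate preserves its distribution. If $s$ also has finite moments of order $2d$, there is a form $P$ of degree $d$ with $\mathbb E\langle s,y\rangle^{2d}=P(y_1^2,\dots,y_r^2)$. The moments of $x=As$ of order $2d$ are encoded by
$$f(t)=\mathbb E\langle x,t\rangle^{2d}=P\big(\langle a_1,t\rangle^2,\dots,\langle a_r,t\rangle^2\big).\tag{1}$$
In pooled MCPCA, $s$ is sign-symmetric and $P(y)=(2d-1)!!\,\mathbb E\langle b,y\rangle^d$.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$ and let $d=2\lceil4/\varepsilon\rceil$. For large $p$ and $p<r\le p^{2-\varepsilon}$, there is a non-empty Zariski open set $\mathcal G$ of pairs $(A,P)$ with the following properties.*

1. *If $(A,P)\in\mathcal G$, then every sign-symmetric model with at most $r$ factors and the same form $f$ has the same MCPCs.*
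2. *If $(A,P)\in\mathcal G$, then Algorithm 2 computes the MCPCs from $r$ and the exact form $f$ in time $p^{O(d)}$.*
3. *Let $\mu=\pi_0\mu_0+\sum_{i=1}^r\pi_i\delta_{b^{(i)}}$, where $\pi_0\ge0$ and $\pi_1,\dots,\pi_r>0$ are fixed weights and $\mu_0$ is any fixed loading distribution with finite moments of order $d$. Then $(A,P)\in\mathcal G$ for almost every $(A,b^{(1)},\dots,b^{(r)})$.*

*The same holds for $p<r\le cp^2/\log^6p$ with $d=2\lceil2\log_2p\rceil$, where $c>0$ is an absolute constant.*

Part 3 says that $r$ generic contexts suffice, whatever the rest of the population is. Atoms are not required, since membership in $\mathcal G$ depends on $\mu$ only through its moments.

The exponent two cannot be exceeded, and Theorem 1 does not extend to $r>p$.

**Proposition 6.**

1. *Suppose the matrices $a_ja_j^{\mathsf T}$ span all symmetric matrices, as they do generically for $r\ge\binom{p+1}2$. If $\mu$ has compact support in $(0,\infty)^r$, then even the distribution of $\Sigma$ does not determine the MCPCs.*
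2. *Suppose $r>p$ and the matrices $a_ja_j^{\mathsf T}$ are linearly independent. If $\mu$ has a density bounded away from zero on an open set, then $A$ and the distribution of $x$ do not determine the distribution of $\Sigma$.*

## 3. Discussion

In the centered Gaussian model, the factors are identified by the fact that their variances change in different ways. For linearly independent factors, one never needs to know which samples have which variances. Generically, the same is true up to nearly the largest number of factors that labelled data could identify.

There are three limitations. First, the contexts must have a common mean, since they cannot be centered separately without labels. Second, Theorem 1 uses Gaussianity within contexts, and sign symmetry alone is insufficient. For example, the uniform distribution on a square is sign-symmetric along both its axes and its diagonals. Third, Theorem 5 concerns generic parameters and exact moments. We do not prove a polynomial sample bound for $r>p$.

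## 4. Methods

Running times count arithmetic operations, with eigendecomposition as a primitive.

### 4.1. Linearly independent MCPCs

**Algorithm 1.**

1. Compute the sample second moment matrix $\hat S$. Let $r$ be its rank, choose $V\in\mathbb R^{r\times p}$ with $V\hat SV^{\mathsf T}=I$, and set $y=Vx$ for each sample. Start with the subspace $\mathbb R^r$.
2. Given a subspace of dimension at least two, project the samples $y$ onto it. Find a traceless symmetric $X$ on this subspace, with $\|X\|_F=1$, that maximizes the sample mean of $(y^{\mathsf T}Xy)^2$. This is a top eigenvector computation.
3. Split the subspace in two at the largest gap between consecutive eigenvalues of $X$. Apply step 2 to each part of dimension at least two.
4. Collect unit vectors on the resulting $r$ lines into a matrix $\hat O$. Return $\hat A=\hat SV^{\mathsf T}\hat O$.

### 4.2. Overcomplete MCPCs

Let $q_j=\langle a_j,t\rangle^2$ and $\mathcal L=\operatorname{span}\{q_1,\dots,q_r\}$. Labelled data would reveal $\mathcal L$ as the span of the covariance matrices, provided the loadings span $\mathbb R^r$. We compute it from $f$ instead.

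To *restrict* a form to $U\subset[p]$ is to set the variables outside $U$ to zero. Write $\mathcal L_U$ for the restriction of $\mathcal L$. Let
$$m=\lceil C_1d\sqrt r\log r\rceil+2,$$
with $C_1$ from Lemma 7, and fix $U_0\subset[p]$ of size $m-2$.

**Algorithm 2.**

1. For each $U\supset U_0$ of size $m$, compute the span $\mathcal D_U$ of the partial derivatives of $f$ of order $d-1$, restricted to $U$. The derivatives are taken in all $p$ variables.
2. Fix a variable $t_0$ indexed by $U\setminus U_0$. Compute $\mathcal L_U$ as the space of quadrics $g$ in the variables $U$ with $t_0^{d-1}g\in\mathcal D_U$.
3. Compute $\mathcal L$ as the space of quadrics whose restriction to each $U$ lies in $\mathcal L_U$.
4. Return the rank-one quadrics in $\mathcal L$.

Step 4 uses a result of Johnston, Lovitz and Vijayaraghavan [5], which builds on [6]. There is $c_0>0$ such that, for $r\le c_0p^2$ and generic $A$, the only rank-one elements of $\mathcal L$ are multiples of the $q_j$. They can be computed from any basis of $\mathcal L$ in polynomial time.

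## SI-1. Identifiability

**Proof of Theorem 1.** The characteristic function of $x$ determines
$$\psi(w)=1-\mathbb E\cos(w^{\mathsf T}x)=\mathbb E\,h\Big(\sum_jb_j\langle a_j,w\rangle^2\Big),\qquad h(v)=1-e^{-v/2}.$$
The zero set of $\psi$ is $\ker A^{\mathsf T}$. Hence $A$ and $A'$ have the same column space. Restricting to it, we may assume that both are invertible. Then $\psi$ is continuous and strictly increasing along each ray from the origin.

Choose $\eta>0$ smaller than all the probabilities $\mathbb P(b_j>0)$ and $\mathbb P(b'_l>0)$. Let $w_j$ and $w'_l$ be the columns of $W=A^{-\mathsf T}$ and $W'=(A')^{-\mathsf T}$. As $\lambda\to\infty$, we have $\psi(\lambda w_j)\to\mathbb P(b_j>0)$. We can therefore rescale the MCPCs, compensating in the loadings, so that
$$\psi(w_j)=\psi(w'_l)=\eta\qquad\text{for all }j,l.$$

Take coordinates in which $A=W=I$. For a unit vector $u$, strict concavity of $h$ gives
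$$\psi(u)=\mathbb E\,h\Big(\sum_ju_j^2b_j\Big)\ge\sum_ju_j^2\,\mathbb E\,h(b_j)=\eta.\tag{2}$$
Equality holds only if the loadings $b_j$ with $u_j\neq0$ are almost surely equal.

Since $\psi$ increases along rays, (2) implies $\|w'_l\|\le1$. Hadamard's inequality gives $|\det W'|\le|\det W|$. This comparison does not depend on coordinates, so exchanging the two models gives equality. Thus $W'$ is orthogonal, and each $w'_l$ attains equality in (2).

It follows that each $w'_l$ is almost surely an eigenvector of $\Sigma=\operatorname{Diag}(b)$. Hence $\Sigma=A'\operatorname{Diag}(b'')A'^{\mathsf T}$ for a non-negative random vector $b''$. For every $u\in\mathbb R^r$,
$$\mathbb E\,e^{-\frac12\sum_lb''_lu_l^2}=1-\psi(W'u)=\mathbb E\,e^{-\frac12\sum_lb'_lu_l^2}.$$
By uniqueness of Laplace transforms, $b''$ and $b'$ have the same distribution. This proves the first claim.

If no two loadings are proportional, the equality condition in (2) leaves one nonzero entry in each $w'_l$. The MCPCs then agree. Conversely, if two loadings are proportional, rescale to make them equal. Rotating the corresponding two columns of $A$ changes the MCPCs and preserves $\Sigma$. ∎

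**Proof of Proposition 2.** The fourth cumulant of $w^{\mathsf T}x$ is $3\kappa(w)$, where
$$\kappa(w)=\operatorname{Var}\Big(\sum_jb_j\langle a_j,w\rangle^2\Big).$$
Since $x$ has finite fourth moments, any second representation has loadings of finite variance, and it gives the same $\kappa$.

In the latent coordinates $u=A^{\mathsf T}w$, the directions along which $\kappa$ is translation invariant form a subspace preserved by sign changes. This subspace is spanned by coordinate vectors, so it is zero because $\operatorname{Var}b_j>0$. Thus $\kappa$ determines $\ker A^{\mathsf T}$. The same argument applies to $A'$, so we may assume that $A=I$ and $A'$ is invertible.

We claim that the group of linear symmetries of $\kappa$ is finite. Its Lie algebra is preserved under conjugation by sign changes. It is therefore spanned by diagonal matrices and by vector fields $\alpha w_l\partial_j+\beta w_j\partial_l$ with $j\ne l$. A diagonal element must vanish, as the coefficients of the $w_j^4$ show. For the others,
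$$(\alpha w_l\partial_j+\beta w_j\partial_l)\kappa=4w_jw_l\operatorname{Cov}\Big(\alpha b_j+\beta b_l,\ \sum_ib_iw_i^2\Big).$$
If this is zero, then $\alpha b_j+\beta b_l$ has variance zero, so $\alpha=\beta=0$. A real algebraic group with zero Lie algebra is finite, which proves the claim.

Choose an inner product preserved by this group. The group contains the sign changes of both models, so both dual bases are orthogonal. Normalize them and write $w'_l=\sum_jO_{jl}w_j$ with $O$ orthogonal. The triangle inequality for standard deviations gives
$$\sum_l\sqrt{\kappa(w'_l)}\le\sum_{l,j}O_{jl}^2\sqrt{\kappa(w_j)}=\sum_j\sqrt{\kappa(w_j)}.$$
Exchanging the models gives equality. No two loadings have correlation one, so each column of $O$ has a single nonzero entry. ∎

**Proof of Proposition 3.** Take $O=I$ and let $g(v)=\mathbb E\,G(\sqrt v\,z_1)$. The objective is $\mathbb E\,g(\sum_jb_jw_j^2)$. If $w_j$ and $w_l$ are both nonzero, replace their squares by $w_j^2+\theta$ and $w_l^2-\theta$. Since $\mathbb P(b_j\ne b_l)>0$, the objective is strictly convex in $\theta$ near zero. Hence $w$ is not a local maximizer. ∎

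**Proof of Proposition 6.** (1) The linear map $\Phi_A(b)=A\operatorname{Diag}(b)A^{\mathsf T}$ is surjective. For $A'$ near $A$, set $b'=b+\Phi_{A'}^\dagger(\Phi_A-\Phi_{A'})b$. Then $\Phi_{A'}(b')=\Phi_A(b)$, and $b'$ is positive on the support of $\mu$.

(2) The $r>p$ polynomials $\sigma_j=\langle a_j,w\rangle^2/2$ satisfy a nonzero polynomial relation $Q(\sigma)=0$. Take a nonzero smooth function $g$ with compact support in the given open set. The function $Q(\partial)g$ is nonzero, and its Laplace transform is $Q$ times that of $g$. Adding a small multiple of it to the density changes the distribution of $\Sigma$. It preserves positivity, total mass and the characteristic function of $x$. ∎

## SI-2. Overcomplete MCPCA

Fix $U$ as in Algorithm 2. Let $R$ be the polynomial ring in the variables $U$, and let $I$ be the ideal generated by $\mathcal L_U$. Subscripts on $R$ and $I$ denote homogeneous parts.

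By (1), $f$ is a linear combination of products of $d$ quadrics from $\mathcal L$. Taking $d-1$ derivatives leaves at least one factor untouched in every term. Hence
$$\mathcal D_U\subseteq I_{d+1}.\tag{3}$$
We show that, generically, $I_{d+1}$ determines $\mathcal L_U$ and (3) is an equality. The first statement needs $U$ to be large enough, and the second needs it to be small enough.

### SI-2.1. Relations among squares of linear forms

A *syzygy of degree $n$* is a tuple $(g_j)$ of forms of degree $n$ with $\sum_jg_jq_j=0$. It is *trivial* if $g_j=\sum_lh_{jl}q_l$ for forms $h_{jl}=-h_{lj}$.

**Lemma 7.** *There is an absolute constant $C_1$ such that the following holds whenever $r\ge2$ and $C_1d\sqrt r\log r\le N\le r$. For the squares of $r$ generic linear forms in $N$ variables, every syzygy of degree less than $d$ is trivial.*

*Proof.* The conclusion says that finitely many complexes of linear maps are exact. This is a Zariski open condition defined over $\mathbb Q$, so one complex example suffices.

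Let $a_j\in\mathbb C^N$ be unit vectors and put $\Gamma_{jl}=a_j^*a_l$. Define a matrix $H$ and a block matrix $K$, both zero on the diagonal, by
$$H_{jl}=\Gamma_{jl}^2,\qquad K_{jl}=\Gamma_{jl}\,a_la_j^*\qquad(j\ne l).$$
We first show that it suffices to have
$$\|H\|+2d\|K\|<1.\tag{4}$$

Give polynomials the Fischer inner product, for which multiplication by $t_\alpha$ is adjoint to $\partial_\alpha$. Let $X_j$ be multiplication by $\sum_\alpha a_{j\alpha}t_\alpha$. Then $X_j^*X_l-X_lX_j^*=\Gamma_{jl}$, so
$$X_j^{*2}X_l^2=X_l^2X_j^{*2}+2\Gamma_{jl}^2+4\Gamma_{jl}X_lX_j^*.$$
Let $(g_j)$ be a syzygy of degree $n<d$ that is orthogonal to the trivial ones. Orthogonality means $X_l^{*2}g_j=X_j^{*2}g_l$ for all $j,l$. Expanding $\|\sum_jX_j^2g_j\|^2$ gives
$$0=\sum_{j,l}\|X_l^{*2}g_j\|^2+2\sum_{j,l}\Gamma_{jl}^2\langle g_j,g_l\rangle+4\sum_{j,l}\Gamma_{jl}\langle X_l^*g_j,X_j^*g_l\rangle.$$
The diagonal terms of the last sum are non-negative. Its other terms are the quadratic form of $K$ evaluated at $(\nabla g_j)_j$. Euler's identity gives $\|\nabla g_j\|^2=n\|g_j\|^2$. Therefore
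$$0\ge\big(2-2\|H\|-4n\|K\|\big)\sum_j\|g_j\|^2,$$
and (4) forces every $g_j$ to vanish.

To obtain (4), draw the $a_j$ independently and uniformly from the complex unit sphere. We use the following bound [7, Theorem 5.1]. For independent positive semidefinite matrices $Y_j$ of size $D\ge2$,
$$\mathbb E\Big\|\sum_jY_j\Big\|\le2\Big\|\sum_j\mathbb EY_j\Big\|+C\log D\cdot\mathbb E\max_j\|Y_j\|.\tag{5}$$

Each of $H$ and $K$ is four times the average, over subsets $S\subset[r]$, of its part with rows in $S$ and columns outside $S$. Fix $S$ and condition on the $a_l$ with $l\notin S$. The rows, or block rows, $B_j$ of this part are then independent. For both matrices,
$$\|B_j\|^2\le\max_{i\ne l}|\Gamma_{il}|^2\ \Big\|\sum_la_la_l^*\Big\|.$$
Standard bounds for random unit vectors show that the right side has expectation at most $Cr\log r/N^2$.

By the fourth moments of the sphere, the $(l,l')$ entry, or block, of $\mathbb E_{a_j}B_j^*B_j$ is
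$$\frac{2\Gamma_{ll'}^2}{N(N+1)}\quad\text{for }H,\qquad\frac{\Gamma_{ll'}^2I+\Gamma_{ll'}a_{l'}a_l^*}{N(N+1)}\quad\text{for }K.$$
In both cases $\|\mathbb E_{a_j}B_j^*B_j\|\le2(1+\|H\|+\|K\|)/N^2$.

Put $\kappa=\mathbb E(\|H\|+\|K\|)$ and $\rho=\sqrt r\log r/N\le1/(C_1d)$. Applying (5) to $Y_j=B_j^*B_j$ gives $\kappa^2\le C\rho^2(1+\kappa)$, so $\kappa\le C'\rho$. If $C_1$ is large, then $\kappa<1/(2d)$, and some configuration satisfies (4). ∎

**Lemma 8.** *Suppose $m\le p<r$. For generic $A$, restriction from $\mathcal L$ to $\mathcal L_{U_0}$ is injective and*
$$\{g\in R_2:\ t_0^{d-1}g\in I_{d+1}\}=\mathcal L_U.$$

*Proof.* Injectivity follows from Lemma 7 for syzygies of degree zero in the variables $U_0$.

For the second claim, regard the $q_j$ as elements of $R$. Suppose $g$ is a form of degree at most $d$ with $t_0g=\sum_jg_jq_j$. Setting $t_0=0$ gives a syzygy of degree less than $d$ in $m-1$ variables. It is trivial by Lemma 7, with coefficients $h_{jl}$, say. Replace $g_j$ by $g_j-\sum_lh_{jl}q_l$. This preserves $\sum_jg_jq_j$ and makes each $g_j$ divisible by $t_0$. Hence $g\in I$. Applying this $d-1$ times proves the claim. ∎

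### SI-2.2. Restricted derivatives fill the ideal

Write $d=2h$ and $\ell=\lfloor(p-m)/(m+1)\rfloor$.

**Lemma 9.** *Suppose $p<r$, $\ell\ge1$ and*
$$r\le\binom{\ell+h-1}{h}.\tag{6}$$
*Fix $\pi_1,\dots,\pi_r>0$. For generic $A$ and $b^{(1)},\dots,b^{(r)}\in\mathbb R^r$, the form $P(y)=\sum_i\pi_i\langle b^{(i)},y\rangle^d$ gives $\mathcal D_U=I_{d+1}$.*

*Proof.* We have $f=\sum_i\pi_iQ_i^d$, where $Q_i=\sum_jb^{(i)}_jq_j$. Write $u$ for the variables in $U$ and $t$ for the others. Then
$$Q_i(u+t)=Q_i(u)+2\langle u,y_i(t)\rangle+Q_i(t),$$
where $y_i$ is a linear map to $\mathbb R^U$. The part of $f(u+t)$ of degree $e=d-1$ in $t$ is
$$\sum_i\pi_i\sum_{n=0}^{h-1}c_n\,Q_i(u)^{n+1}\langle u,y_i(t)\rangle^{e-2n}Q_i(t)^n,$$
with constants $c_n>0$. As a polynomial in $t$, it has coefficients in $\mathcal D_U$.

Let $\lambda$ be a linear functional on $R_{d+1}$ that vanishes on $\mathcal D_U$. Applying it gives
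$$\sum_{i=1}^r\sum_{n=0}^{h-1}g_{in}(y_i(t))\,Q_i(t)^n=0,\tag{7}$$
where $g_{in}(y)=\pi_ic_n\lambda\big(Q_i(u)^{n+1}\langle u,y\rangle^{e-2n}\big)$.

We claim that, generically, (7) has no nonzero solution in forms $g_{in}$ of degree $e-2n$. Given the claim, $g_{i0}=0$. Powers of linear forms span $R_e$, so $\lambda$ vanishes on $Q_i(u)R_e$. The $b^{(i)}$ generically span $\mathbb R^r$, so $\lambda$ vanishes on $I_{d+1}$. Together with (3), this proves the lemma.

The claim asserts the injectivity of a linear map whose entries are polynomials in $A$ and the $b^{(i)}$. One example therefore suffices. Index $\ell(m+1)$ of the factors by pairs $(\alpha,\nu)$, with $\alpha\in[\ell]$ and $\nu\in U\cup\{*\}$. Choose distinct variables $t_{\alpha\nu}$ outside $U$. Both choices are possible because $\ell(m+1)\le p-m<r$.

Give factor $(\alpha,\nu)$ the linear form $t_{\alpha\nu}+u_\nu$, where $u_*=0$, and set the remaining columns of $A$ to zero. Put $b^{(i)}_{(\alpha,\nu)}=v_{i\alpha}$ for generic $v_1,\dots,v_r\in\mathbb R^\ell$. Then
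$$y_i(t)_\nu=\sum_\alpha v_{i\alpha}t_{\alpha\nu},\qquad Q_i(t)=\sum_\alpha v_{i\alpha}\sum_{\nu\in U\cup\{*\}}t_{\alpha\nu}^2.$$

Let $\tau\in\mathbb C^\ell$, $\xi\in\mathbb C^U$ and $\theta\in\mathbb C$. Set $t_{\alpha\nu}=\tau_\alpha\xi_\nu$ for $\nu\in U$, and choose $t_{\alpha*}$ so that $\sum_\nu t_{\alpha\nu}^2=\theta\tau_\alpha$. Equation (7) becomes
$$\sum_n\theta^n\sum_i\langle v_i,\tau\rangle^{e-n}g_{in}(\xi)=0\qquad\text{for all }\tau,\xi,\theta.$$
Every exponent $e-n$ is at least $h$. By (6), for each $n$ the $r$ generic powers $\langle v_i,\tau\rangle^{e-n}$ are linearly independent. Hence every $g_{in}$ is zero. ∎

### SI-2.3. Proof of Theorem 5

**Choice of parameters.** Suppose $r\le p^{2-\varepsilon}$ and $h=\lceil4/\varepsilon\rceil$. Then $\ell\ge c_\varepsilon p^{\varepsilon/2}/\log p$, so $\ell^h/h!\ge r$ for large $p$.

Suppose instead that $r\le cp^2/\log^6p$ and $h=\lceil2\log_2p\rceil$. If $c$ is small, then $\ell\ge h+1$, and $\binom{2h}h\ge2^h\ge r$.

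In both cases (6) holds, and $r\le c_0p^2$ for large $p$.

**The generic set.** Let $D$ be the largest value of $\dim I_{d+1}$ over all choices of $r$ linear forms in $m$ variables. Define $\mathcal G$ by two requirements:

- $\dim\mathcal D_U=D$ for every $U$;
- $A$ lies in the Zariski open sets given by Lemma 8 and by the result quoted in Section 4.2.

By (3), the first requirement says that certain matrices with polynomial entries have rank at least $D$. So $\mathcal G$ is Zariski open. It is preserved by nonzero scaling of $P$, and it is non-empty by Lemma 9.

**Part 2.** On $\mathcal G$ we have $\mathcal D_U=I_{d+1}$. By Lemma 8, step 2 returns $\mathcal L_U$.

Suppose a quadric $g$ restricts into $\mathcal L_U$ for every $U$. Subtract the element of $\mathcal L$ that agrees with $g$ on $U_0$. By the injectivity in Lemma 8, the difference restricts to zero on every $U$. Every pair of variables lies in some $U$, so the difference is zero. Thus step 3 returns $\mathcal L$, and step 4 returns the MCPCs. All the linear systems have size $p^{O(d)}$.

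**Part 1.** Let a second model give the same $f$, with span $\mathcal L'$ and ideal $I'$. By (3), $\mathcal D_U\subseteq I'_{d+1}$. The second model has at most $r$ factors, so $\dim I'_{d+1}\le D$. Hence $I'_{d+1}=\mathcal D_U=I_{d+1}$.

Lemma 8 now gives $\mathcal L'_U\subseteq\mathcal L_U$ for every $U$, so $\mathcal L'\subseteq\mathcal L$ as in part 2. Each MCPC of the second model is therefore one of the $a_j$.

Suppose some $a_j$ is missing. Then $I'$ is generated by at most $r-1$ squares. By maximality of $D$, adjoining any further square leaves $I'_{d+1}$ unchanged. By Lemma 8, every square then lies in $\mathcal L_U$. This is impossible, since $r<\binom{m+1}2$.

**Part 3.** Up to a constant, $P=\pi_0P_0+\sum_i\pi_i\langle b^{(i)},\cdot\rangle^d$, where $P_0$ comes from $\mu_0$. By Lemma 9, we can choose $A$ and the $b^{(i)}$ so that $A$ and the last sum form a point of $\mathcal G$. Multiply all the $b^{(i)}$ by a large scalar. Since $\mathcal G$ is open and preserved by scaling $P$, we obtain $(A,P)\in\mathcal G$.

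The parameters $(A,b^{(1)},\dots,b^{(r)})$ with this property therefore form a non-empty Zariski open set. Its complement has measure zero. ∎

## SI-3. Comparison to prior work

### SI-3.1. Methods that use labels or time

MCPCA [1] and identification through heteroskedasticity [8, 9] use observed contexts or the time structure of the variances. Hyvärinen and Hurri [10] separate sources with dependent variances by using their correlation over time. Xu et al. [11] allow general dependence, given data from several known domains. Our results use only the distribution of a single observation.

### SI-3.2. ICA with dependent sources

Kawanabe and Müller [12] show that many ICA estimating equations remain valid under variance dependence. This does not by itself exclude other solutions.

Mesters and Zwiernik [13] identify square mixing matrices for sign-symmetric sources under a genericity condition on a moment or cumulant tensor. At order four, their condition asks for the diagonal entries of a partial trace to be distinct. It fails, for example, whenever the loadings are exchangeable. Ribot, Seigal and Zwiernik [14] prove generic identifiability of square models under pairwise mean independence.

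For pooled MCPCA, Theorem 1 replaces genericity by a necessary and sufficient condition and needs no moments. For sign-symmetric sources, Theorem 5 raises the number of generically identifiable factors from $p$ to $p^2/\operatorname{polylog}p$.

Convexity in squared coordinates is known for independent sources. It appears in the work of Eskenazis, Nayar and Tkocz on Gaussian mixtures [15] and of Belkin, Rademacher and Voss on basis recovery [16]. Eigenmatrices of fourth-order tensors were used by Cardoso and Souloumiac [17].

### SI-3.3. Overcomplete models and Gaussian mixtures

Overcomplete ICA reaches order $p^2$ sources by using independence [5, 6, 18]. Dictionary learning allows dependence when the sources are sparse [19]. Kivva et al. [20] remove context labels for mixture priors with a discrete latent context.

Spans of restricted partial derivatives are not new. Garg, Kayal and Saha [21] and Bafna, Hsieh, Kothari and Xu [22] use them to decompose sums of powers of polynomials, following work of Ge, Huang and Kakade on Gaussian mixtures [23]. Those algorithms recover the individual summands and require a bound on their number. Algorithm 2 recovers only the span of the covariance matrices, and so needs no such bound. Dividing by a power of one variable, as in step 2, is a device from polynomial decomposition [24].

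## SI-4. Error analysis

We prove Theorem 4 using two facts. The top eigenmatrix in Algorithm 1 is nearly diagonal in the latent coordinates. Also, an error in one split affects the moments used in the next split only to second order.

Let $T=\mathbb E\,s^{\otimes4}$. For $J\subset[r]$, let $T_J$ be its restriction to the coordinates $J$. We view $T_J$ as the operator on traceless symmetric matrices with quadratic form $\mathbb E(s_J^{\mathsf T}Xs_J)^2$.

**Lemma 10.** *Let $|J|\ge2$, and let $\tilde T$ be a self-adjoint operator with $\|\tilde T-T_J\|\le\eta'\le\delta^2/2$. The off-diagonal part of any unit top eigenmatrix of $\tilde T$ has Frobenius norm at most $\eta'/\delta^2$.*

*Proof.* By sign symmetry, each $(e_je_l^{\mathsf T}+e_le_j^{\mathsf T})/\sqrt2$ with $j\ne l$ is an eigenmatrix of $T_J$, with eigenvalue $2\mathbb Eb_jb_l$. At the unit diagonal matrix $(e_je_j^{\mathsf T}-e_le_l^{\mathsf T})/\sqrt2$, the quadratic form equals
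$$\tfrac12\mathbb E(s_j^2-s_l^2)^2=2\mathbb Eb_jb_l+\tfrac32\mathbb E(b_j-b_l)^2.$$
So the top eigenvalue of $T_J$ exceeds every off-diagonal eigenvalue by at least $3\delta^2/2$. The top eigenvalue $\tilde\lambda$ of $\tilde T$ exceeds them by at least $\delta^2$. Projecting the equation $(\tilde\lambda-T_J)X=(\tilde T-T_J)X$ onto the off-diagonal matrices gives the bound. ∎

**Lemma 11.** *Let a subspace of $\mathbb R^r$ of dimension $|J|$ have an orthonormal basis whose rows outside $J$ have Frobenius norm $\theta\le1$. The basis can be chosen so that its rows in $J$ form a matrix $S$ with $\|S-I\|_F\le\theta^2$. In this basis, the restriction of $T$ is within $C\sqrt Mr^2\theta^2$ of $T_J$ in Frobenius norm.*

*Proof.* By polar decomposition we may take $S=(I-N^{\mathsf T}N)^{1/2}$, where $N$ is the block of rows outside $J$. The restricted tensor is the fourth moment of $Ss_J+N^{\mathsf T}s_{J^c}$. Terms with exactly one factor from $s_{J^c}$ vanish by sign symmetry. The remaining difference from $T_J$ is at most $C\theta^2\,\mathbb E\|s\|^4$, and $\mathbb E\|s\|^4\le3\sqrt Mr^2$. ∎

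**Proof of Theorem 4.** Let $\hat C$ be the sample second moment matrix of $s$. When it is invertible, the whitened samples are an orthogonal transformation of $\hat C^{-1/2}s$. The algorithm is orthogonally equivariant, so we may take this transformation to be the identity. The output is then $\hat A=A\hat C^{1/2}\hat O$.

Let $\hat T$ be the sample fourth moment tensor of the whitened data. Since $\mathbb E\|s\|^8\le105Mr^4$, Chebyshev's inequality for the sample moments of $s$ gives, with probability at least $1-\gamma$,
$$\|\hat C-I\|_F+\|\hat T-T\|_F\le\eta:=\frac{CMr^4}{\sqrt{\gamma n}}.$$
Put $\beta=C'\sqrt Mr^4/\delta^2$ for a large constant $C'$. The assumed sample size ensures $4r^2\beta^2\eta\le1$.

We prove the following by induction. Each subspace at depth $i$ of the recursion corresponds to a set $J$ as in Lemma 11, with $\theta\le2i\beta\eta$, and the sets of its two children partition $J$. At the root, $J=[r]$ and $\theta=0$. The depth is less than $r$, so the induction hypothesis gives $\theta^2\le\eta$.

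By Lemma 11, the operator used at this node is within $\eta'=C\sqrt Mr^2\eta$ of $T_J$. By Lemma 10, its top eigenmatrix $X$ is within $\eta'/\delta^2\le r^{-3/2}/4$ of its own diagonal.

Since $X$ is traceless and has unit norm, its largest eigenvalue gap is at least $r^{-3/2}$. Partition $J$ according to whether the diagonal entry of $X$ lies above or below the midpoint of that gap. By Weyl's inequality, the sizes of the two parts equal the dimensions of the two spectral subspaces. By the Davis–Kahan theorem, an orthonormal basis of either spectral subspace has Frobenius norm at most $2r^{3/2}\eta'/\delta^2$ in the rows of the opposite part.

Returning to $\mathbb R^r$ through the basis of Lemma 11, each child satisfies
$$\theta_{\rm child}\le\theta+\theta^2+2r^{3/2}\eta'/\delta^2\le\theta+2\beta\eta.$$
This completes the induction.

The columns of $\hat O$ are therefore within $4r\beta\eta$ of signed coordinate vectors, one for each coordinate. For the corresponding signed permutation $\Pi$,
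$$\|\hat C^{1/2}\hat O-\Pi\|\le\eta+4r^{3/2}\beta\eta\le\epsilon,$$
provided the exponent in the sample bound is large enough. The algorithm makes $r-1$ splits, each solving an eigenvalue problem of size at most $r^2$. ∎

## References

1. K. Wang, S. Bhate, J. M. Pereira, J. Kileel, M. Figlerowicz, A. Seigal. Multi-context principal component analysis. arXiv:2601.15239, 2026.
2. S. Yakowitz, J. Spragins. On the identifiability of finite mixtures. *Ann. Math. Statist.*, 1968.
3. P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.
4. J. L. Montiel Olea, M. Plagborg-Møller, E. Qian. SVAR identification from higher moments: has the simultaneous causality problem been solved? *AEA Papers and Proceedings*, 2022.
5. N. Johnston, B. Lovitz, A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *FOCS*, 2023.
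6. L. De Lathauwer, J. Castaing, J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.*, 2007.
7. J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.
8. E. Sentana, G. Fiorentini. Identification, estimation and testing of conditionally heteroskedastic factor models. *J. Econometrics*, 2001.
9. D. Lewis. Identifying shocks via time-varying volatility. *Rev. Econ. Stud.*, 2021.
10. A. Hyvärinen, J. Hurri. Blind separation of sources that have spatiotemporal variance dependencies. *Signal Processing*, 2004.
11. D. Xu, L. Parkkonen, S. Magliacane, A. Hyvärinen. Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330, 2026.
12. M. Kawanabe, K.-R. Müller. Estimating functions for blind separation when sources have variance dependencies. *J. Mach. Learn. Res.*, 2005.
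13. G. Mesters, P. Zwiernik. Non-independent components analysis. *Ann. Statist.*, 2024.
14. A. Ribot, A. Seigal, P. Zwiernik. Beyond independent component analysis: identifiability and algorithms. Preprint, 2025.
15. A. Eskenazis, P. Nayar, T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.*, 2018.
16. M. Belkin, L. Rademacher, J. Voss. Eigenvectors of orthogonally decomposable functions. *SIAM J. Comput.*, 2018.
17. J.-F. Cardoso, A. Souloumiac. Blind beamforming for non-Gaussian signals. *IEE Proc. F*, 1993.
18. K. Wang, A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.
19. B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.
20. B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
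21. A. Garg, N. Kayal, C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. *FOCS*, 2020.
22. M. Bafna, J.-T. Hsieh, P. Kothari, J. Xu. Polynomial-time power-sum decomposition of polynomials. *FOCS*, 2022.
23. R. Ge, Q. Huang, S. Kakade. Learning mixtures of Gaussians in high dimensions. *STOC*, 2015.
24. J.-C. Faugère, L. Perret. An efficient algorithm for decomposing multivariate polynomials and its applications to cryptography. *J. Symbolic Comput.*, 2009.
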